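\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\ph}{\boldsymbol{\phi}}
\newcommand{\Ph}{\boldsymbol{\Phi}}
\newcommand{\Ps}{\boldsymbol{\Psi}}
\newcommand{\et}{\boldsymbol{\eta}}
\newcommand{\Pj}{\boldsymbol{\Pi}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Learning joint intensity-depth dictionaries\\ up to the identifiability threshold}
\author{Claude}
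\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper shows that overcomplete dictionaries for two coupled modalities, such as image intensity and scene depth, can be learned in polynomial time without assuming sparse or independent coefficients. The coefficient signs are random. Supports and magnitudes may follow any joint law under which the coefficient energies of the two modalities have a nonsingular cross-covariance. In this model a single modality does not determine its dictionary. For signals of dimension $n$ and any fixed $\delta>0$, we recover both dictionaries with up to $(1-\delta)n(n+1)/2$ atoms, from polynomially many noisy samples. The guarantee holds for a small random perturbation of any pair of dictionaries. The number of atoms is asymptotically optimal, since with $n(n+1)/2$ atoms the model is no longer identifiable. The main step is a stable polynomial-time algorithm that finds symmetric rank-one matrices from their linear span, even when that span fills a $1-\delta$ fraction of the space.
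\end{abstract}

\section{Introduction}

A camera that records intensity and depth sees each feature of a scene twice. To\v{s}i\'c and Drewes~\cite{TD} modeled this with two dictionaries whose atoms come in pairs. A hidden variable controls the activity of each pair, and the two atoms of an active pair receive different coefficients. They fitted the model by alternating a convex program, Joint Basis Pursuit, with a dictionary update, and obtained pairs such as a texture together with a slant. Their theorem concerns the coefficients when the dictionaries are known. It leaves open whether the dictionaries can be recovered, whether this can be done efficiently, and what is gained by learning them together.

For one modality, provable dictionary learning rests on strong statistical assumptions. Typically the coefficients are independent~\cite{GVX}, or they are sparse and different atoms are only weakly correlated in their use~\cite{SWW,AGM,BKS}. Such assumptions are doubtful for natural scenes, whose features tend to occur in groups. They cannot simply be dropped, because the dictionary then ceases to be identifiable~\cite{AV}.

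This paper proves that a second modality can replace these assumptions. We require random signs and one nondegeneracy condition, and otherwise allow any joint law of supports and magnitudes. Each modality may also contain noise of unknown distribution. For signals in $\R^n$, put $d=n(n+1)/2$. Our main result, Theorem~\ref{thm:learn}, learns both dictionaries in polynomial time and from polynomially many samples when they have $N\leq(1-\delta)d$ atoms. It needs no incoherence, only a small random perturbation of the atoms. Theorem~\ref{thm:limit} shows that the task is impossible for $N\geq d$. To first order, the computational and the statistical thresholds of the model therefore coincide.

A cross-covariance of the two modalities reveals the span of the matrices $\ph_i\ph_i^\T$, where $\ph_i$ are the atoms. The difficulty is to recover the atoms from this span. The polynomial-time guarantees that we know of stop at a fixed fraction of the dimension $d$~\cite{MSS,BCPV,JLV}. We reach every fraction below one, with polynomial stability.

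Section~\ref{sec:one} shows why the modalities cannot be learned separately. Section~\ref{sec:model} states the model. Section~\ref{sec:rbe} recovers the atoms from their span, and Section~\ref{sec:learn} gives the learning algorithm. Earlier work is discussed in Section~\ref{sec:prior}, and the converse is proved in Section~\ref{sec:limit}.

\section{Why isn't one modality enough?}\label{sec:one}

Take any two dictionaries $\Ph^I,\Ph^D$ with $N$ atoms, and divide the indices into blocks of equal size $k\geq2$. With probability $1/2$ let $\mb{x}=\mb{0}$. Otherwise choose a block uniformly, draw a uniform unit vector $\mb{v}$ supported on it, and let $x_i=|v_i|$. Obtain $\mb{a}$ and $\mb{b}$ by attaching independent random signs to $\mb{x}$, and observe
\[
\mb{y}^I=\Ph^I\mb{a},\qquad \mb{y}^D=\Ph^D\mb{b}.
\]
The two coefficient vectors are $k$-sparse, with equal supports and equal magnitudes.

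The law of $\mb{a}$ is invariant under every block-diagonal orthogonal matrix $\mb{O}$. Hence $\Ph^I$ and $\Ph^I\mb{O}$ generate the same law of intensity images, and no amount of intensity data can tell them apart. The same holds for depth. Merging the modalities with common coefficients $\mb{a}=\mb{b}$ would not help, since the stacked dictionary would have the same ambiguity.

With independent signs, the joint law does distinguish the true coordinates. The energies $a_i^2$ and $b_i^2$ are equal, while the products $a_ia_j$ and $b_ib_j$ are uncorrelated for $i\neq j$. To quantify this, let $Z=\sum_ic_ix_i^2$. Since $Z=0$ with probability at least $1/2$, the fourth moments of the uniform law on the sphere give
\begin{equation}\label{eq:example}
\Var Z\geq\frac12\E Z^2\geq\frac{\|\mb{c}\|^2}{2N(k+2)}.
\end{equation}
The matrix with entries $\Cov(a_i^2,b_j^2)$ is thus nonsingular. We will see that this property is enough for learning.

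\section{Intensity-depth model with arbitrary magnitudes}\label{sec:model}

Bold lower case letters denote vectors, and bold upper case letters denote matrices, tensors and linear maps. The Euclidean (Frobenius) norm is $\|\cdot\|$, the operator norm is $\|\cdot\|_\op$, and $\circ$ is the entrywise product. Let $\mc{S}$ be the space of symmetric $n\times n$ matrices, of dimension $d=n(n+1)/2$. The \emph{lift} of an atom $\ph_i$ is $\mb{L}_i=\ph_i\ph_i^\T$. A dictionary $\Ph\in\R^{n\times N}$ defines the map
\[
\mb{A}:\R^N\to\mc{S},\qquad \mb{A}\mb{c}=\sum_ic_i\mb{L}_i .
\]
Superscripts $I$ and $D$ indicate the modality.

The generative model of~\cite{TD} is
\begin{align}
\mb{y}^I&=\Ph^I\mb{a}+\et^I, & \mb{y}^D&=\Ph^D\mb{b}+\et^D,\label{eq:model}\\
\mb{a}&=\mb{m}^I\circ\mb{x}, & \mb{b}&=\mb{m}^D\circ\mb{x},\label{eq:coef}
\end{align}
where $\mb{x}\in[0,1]^N$ holds the activities of the atom pairs. We observe independent samples of $(\mb{y}^I,\mb{y}^D)$.

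\begin{definition}\label{def:adm}
Let $0<\lambda\leq1\leq U$. A law of the coefficients and the noise is $(\lambda,U)$-\emph{admissible} if:
\begin{enumerate}
\item the law of $(\mb{a},\mb{b})$ is unchanged when any one of its $2N$ coordinates changes sign;
\item $(\mb{a},\mb{b})$, $\et^I$ and $\et^D$ are independent;
\item $\E\|\mb{a}\|^8$, $\E\|\mb{b}\|^8$, $\E\|\et^I\|^8$ and $\E\|\et^D\|^8$ are at most $U^8$;
\item all singular values of the \emph{coupling matrix} $\mb{C}$, with $C_{ij}=\Cov(a_i^2,b_j^2)$, are at least $\lambda$.
\end{enumerate}
The law has \emph{product form} if, in addition, the three vectors $\mb{x},\mb{m}^I,\mb{m}^D$ are independent and all $\E(m_i^I)^2$ and $\E(m_i^D)^2$ lie in $[1/U,U]$.
\end{definition}

The number of active atoms is unrestricted and may exceed $n$. The noise may contain independent features that occur in only one modality. For a law of product form,
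\begin{equation}\label{eq:product}
\mb{C}=\diag\big(\E(m_i^I)^2\big)\,\mb{H}\,\diag\big(\E(m_i^D)^2\big),\qquad \mb{H}=\Cov(\mb{x}\circ\mb{x}).
\end{equation}
So $\mb{C}$ is nonsingular exactly when the variables $x_i^2$ satisfy no nontrivial affine identity. For instance, suppose that a fraction $p$ of the samples has independent Bernoulli$(q)$ activities, and the rest is arbitrary. Then $\mb{H}\succeq pq(1-q)\mb{I}$. The example of Section~\ref{sec:one} is covered by~\eqref{eq:example}. Some nondegeneracy is necessary: two atoms with identical activities and i.i.d.\ Gaussian magnitudes can be rotated in their plane without changing the data.

Let $\mb{Y}^I=\mb{y}^I(\mb{y}^I)^\T$ and $\mb{Y}^D=\mb{y}^D(\mb{y}^D)^\T$. We use the data only through their cross-covariance
\[
\mb{K}=\E\big[(\mb{Y}^I-\E\mb{Y}^I)\otimes(\mb{Y}^D-\E\mb{Y}^D)\big],
\]
regarded as a $d\times d$ matrix.

\begin{lemma}\label{lem:K}
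For every admissible law, $\mb{K}=\mb{A}^I\mb{C}(\mb{A}^D)^\T$.
\end{lemma}
\begin{proof}
Condition on the absolute values of all coefficients. The signs of the nonzero coefficients are then independent and uniform. Hence $\mb{Y}^I$ and $\mb{Y}^D$ are conditionally independent, with conditional means
\[
\mb{A}^I(\mb{a}\circ\mb{a})+\E\et^I(\et^I)^\T
\quad\text{and}\quad
\mb{A}^D(\mb{b}\circ\mb{b})+\E\et^D(\et^D)^\T .
\]
The matrix $\mb{K}$ is the cross-covariance of these two means.
\end{proof}

Degenerate dictionaries must be excluded, and we do so by smoothing, as in~\cite{BCMV}.

\begin{definition}\label{def:smooth}
Let $0<\rho\leq1$. A dictionary is $\rho$-\emph{smoothed} if $\ph_i=\bar{\ph}_i+\rho\mb{g}_i$, where the $\bar{\ph}_i$ are arbitrary fixed vectors of norm at most one and the $\mb{g}_i$ are independent with law $N(\mb{0},\mb{I}/n)$.
\end{definition}

The parameter $\rho$ may be polynomially small, so the atoms may be highly coherent. The perturbations of $\Ph^I$ and $\Ph^D$ need not be independent of each other. In particular, the case $\Ph^I=\Ph^D$ is included.

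\section{Rank-One Basis Extraction}\label{sec:rbe}

If the lifts in each modality are linearly independent, Lemma~\ref{lem:K} gives their spans as the column and row spaces of $\mb{K}$. It gives no preferred basis of these spaces, because $\mb{C}$ is unknown. We therefore consider a single dictionary and recover its atoms from the orthogonal projector $\mb{P}$ onto $\spn\{\mb{L}_1,\ldots,\mb{L}_N\}$.

Fix $\delta\in(0,1)$ and put $r=\lceil8/\delta\rceil$. In Theorems~\ref{thm:gap}--\ref{thm:learn} we assume that
\begin{equation}\label{eq:range}
2\leq N\leq(1-\delta)d,\qquad n\geq5r,\qquad d>2\,r!\,(r/\delta)^r .
\end{equation}
The last two conditions only ask that $n$ be large in terms of $\delta$.

Let $\mc{T}=\spn\{\mb{v}^{\otimes2r}:\mb{v}\in\R^n\}$ be the space of symmetric tensors of order $2r$. By grouping the indices in pairs, we regard it as a subspace of $\mc{S}^{\otimes r}$. Define
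\[
\mb{M}:\mc{T}\to\mc{S}^{\otimes r},\qquad \mb{M}\mb{T}=\mb{T}-\mb{P}^{\otimes r}\mb{T}.
\]
The kernel of $\mb{M}$ contains
\[
\mc{N}=\spn\{\ph_1^{\otimes2r},\ldots,\ph_N^{\otimes2r}\}.
\]
If it contains nothing else, then $\mb{P}$ determines tensors of high order that are easy to decompose. This leads to the following procedure, which we call Rank-One Basis Extraction (RBE). Its input is a projector $\hat{\mb{P}}$ of rank $N$ that approximates $\mb{P}$.
\begin{enumerate}
\item Form $\hat{\mb{M}}$ from $\hat{\mb{P}}$. Let $\hat{\mc{N}}$ be spanned by the right singular vectors of its $N$ smallest singular values.
\item Project a standard Gaussian element of $\mc{T}$ onto $\hat{\mc{N}}$.
\item View the result as a tensor of order three in $\mc{S}\otimes\mc{S}\otimes\mc{S}^{\otimes(r-2)}$. Split it into $N$ rank-one terms by Jennrich's algorithm~\cite{BCMV,GVX}.
\item Unfold each term into an $n\times n^{2r-1}$ matrix and return its leading left singular vector.
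\end{enumerate}
All matrices involved have size $n^{O(1/\delta)}$. The next theorem says that the kernel is exactly $\mc{N}$, with an inverse polynomial spectral gap.

\begin{theorem}\label{thm:gap}
Assume~\eqref{eq:range}, let $\Ph$ be $\rho$-smoothed, and let $\beta\in(0,1)$. There is a constant $c$ depending only on $\delta$ such that, with $\kappa=(n/(\rho\beta))^{c}$, the following holds with probability at least $1-\beta$. All $N$ singular values of $\mb{A}$ lie in $[1/\kappa,\kappa]$, and
\begin{equation}\label{eq:gap}
\dist(\mb{T},\mc{N})\leq\kappa\|\mb{M}\mb{T}\|\qquad\text{for all }\mb{T}\in\mc{T}.
\end{equation}
\end{theorem}

The proof, in Appendix~\ref{app:gap}, expands $\mb{P}^{\otimes r}\mb{T}$ in products of $r$ lifts. A product of $r$ distinct lifts is controlled through the quadratic forms that vanish at all the other atoms. These forms span at least $\delta d$ dimensions, so they satisfy many algebraic relations of degree $r$, and one such relation isolates the product. A product with a repeated lift is then traded for products with more distinct lifts.

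\begin{theorem}\label{thm:rbe}
On the event of Theorem~\ref{thm:gap}, let $\xi\in(0,1)$ and suppose that $\|\hat{\mb{P}}-\mb{P}\|_\op\leq(\xi\rho\beta/n)^{c'}$, for a suitable constant $c'$ depending only on $\delta$. Then RBE runs in time polynomial in $n/(\xi\rho\beta)$. With probability at least $7/8$ it returns all the vectors $\ph_i/\|\ph_i\|$, up to order and signs, each with error at most $\xi$.
\end{theorem}

Appendix~\ref{app:rbe} contains the proof. Theorem~\ref{thm:rbe} also applies to a fourth-order tensor $\sum_iw_i\ph_i^{\otimes4}$, whose $d\times d$ flattening is $\mb{A}\diag(w_i)\mb{A}^\T$. If the components are smoothed and $|w_i|$ and $1/|w_i|$ are polynomially bounded, such a tensor can be decomposed in polynomial time, under inverse polynomial noise, up to rank $(1-\delta)d$.

\section{Learning the dictionary pair}\label{sec:learn}

Given $N$, $\delta$ and $2J$ samples, the learning algorithm has three steps.
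\begin{enumerate}
\item Estimate $\mb{K}$ by
\begin{equation}\label{eq:Khat}
\hat{\mb{K}}=\frac1{2J}\sum_{j=1}^J(\mb{Y}^I_{2j}-\mb{Y}^I_{2j-1})\otimes(\mb{Y}^D_{2j}-\mb{Y}^D_{2j-1}).
\end{equation}
\item Apply RBE to the span of the $N$ leading left singular vectors of $\hat{\mb{K}}$ to get the intensity atoms. Do the same with the right singular vectors to get the depth atoms.
\item Form $\hat{\mb{A}}^I$ and $\hat{\mb{A}}^D$ from these atoms and compute $\hat{\mb{C}}=(\hat{\mb{A}}^I)^{+}\hat{\mb{K}}\,((\hat{\mb{A}}^D)^{+})^\T$, where $+$ denotes the pseudoinverse. Pair the atoms by the permutation $\pi$ that maximizes $\prod_i|\hat C_{i\pi(i)}|$.
\end{enumerate}
The last step is a maximum weight bipartite matching. The signs and lengths of the atoms can be absorbed into the coefficients, so only their directions can be recovered.

\begin{theorem}\label{thm:learn}
Assume~\eqref{eq:range}, let $\Ph^I$ and $\Ph^D$ be $\rho$-smoothed, and let $\beta\in(0,1)$. With probability at least $1-\beta$ over the dictionaries, the following holds for all $\xi\in(0,1)$, all $\lambda,U$ and every $(\lambda,U)$-admissible law. Using
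\[
\left(\frac{nU}{\rho\lambda\beta\xi}\right)^{c''}
\]
samples and arithmetic operations, where $c''$ depends only on $\delta$, the algorithm succeeds with probability at least $2/3$ in the following sense.
\begin{enumerate}
\item It returns the normalized atoms of both dictionaries, up to order and signs, each with error at most $\xi$.
\item If the law has product form, it pairs $\ph_i^I$ with $\ph_i^D$ for every $i$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:learn}. Note that the law may be chosen after the dictionaries have been perturbed. Since the proof only needs an accurate estimate of $\mb{K}$, it covers two further situations.

\textit{Supports of fixed size.} If $\mb{x}$ is binary with exactly $k$ ones, then $\mb{H}$ is singular. When the second moments of the noise are known, we can subtract them from $\mb{Y}^I$ and $\mb{Y}^D$ in place of the means, and average the tensor products. Lemma~\ref{lem:K} and Theorem~\ref{thm:learn} then hold with $C_{ij}=\E a_i^2b_j^2$ and $H_{ij}=\E x_i^2x_j^2$. This $\mb{H}$ is nonsingular whenever the possible values of $\mb{x}$ span $\R^N$.

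\textit{Missing depth pixels.} Suppose that depth is seen through a random mask independent of the signals, and that each pair of pixels is visible with a known probability of at least $p$. Divide each visible entry of $\mb{Y}^D$ by its probability and set the other entries to zero. The estimate~\eqref{eq:Khat} stays unbiased, and the bound on its variance grows by a factor $p^{-2}$. Two uniformly chosen depth pixels per training patch are therefore enough.

\section{Relation to prior art}\label{sec:prior}

We know of no earlier polynomial-time guarantee for learning the overcomplete model~\eqref{eq:model}--\eqref{eq:coef} with arbitrarily dependent activities. The closest results fall into three groups.

\textit{Dictionary learning algorithms} with guarantees treat one modality. Spielman, Wang and Wright~\cite{SWW} learn square dictionaries, and Arora, Ge and Moitra~\cite{AGM} learn incoherent overcomplete ones, at sparsity up to about $\sqrt n$. Barak, Kelner and Steurer~\cite{BKS} allow nearly linear sparsity under moment conditions that limit the correlations between atoms. Awasthi and Vijayaraghavan~\cite{AV} allow arbitrary sparse supports when random ones are mixed in, and show that arbitrary supports alone do not give identifiability. For several modalities, Fedorov and Rao~\cite{FR} ask whether joint learning has provable benefits, and show that it reduces the number of samples in a uniqueness condition. Section~\ref{sec:one} and Theorem~\ref{thm:learn} give a stronger separation, in which each dictionary alone is unidentifiable while the pair is efficiently learnable.

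\textit{Source separation methods} do not need sparsity. With independent sources, higher cumulants have low rank and any polynomial number of atoms can be handled~\cite{GVX}. That structure is absent here. Hyv\"arinen and Hurri~\cite{HH} separate sources with dependent variances by correlating energies at two time instants, under a full-rank condition like ours. Lemma~\ref{lem:K} is their idea, with a second modality in place of the time lag. Their mixing matrix is square, and recent work on dependent sources in several domains~\cite{XPMH} also uses full column rank.

\textit{Rank-one matrices in a subspace} are generically determined by their span up to about $n^2/2$ matrices; see Wang and Seigal~\cite{WS}. The FOOBI algorithm~\cite{DCC} finds them by linearizing the $2\times2$ minors, which corresponds to $r=2$. It needs $N(N-1)/2\leq n^2(n^2-1)/12$, and so cannot pass $N\approx n^2/\sqrt6$. Its smoothed analyses~\cite{MSS,BCPV} reach a small constant times $n^2$. Johnston, Lovitz and Vijayaraghavan~\cite{JLV} extend the method to other varieties. For rectangular matrices, Dastidar, Tait and Wein~\cite{DTW} prove that it works generically up to half of the dimension and fails beyond a $1/\sqrt2$ fraction. A semidefinite approach is studied in~\cite{PPW}.

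Raising the degree of the linearization is also a known idea. It was proposed heuristically for $\delta n^2$ quadratic equations by Kipnis and Shamir~\cite{KS}. It has been used to certify that a generic subspace contains \emph{no} rank-one matrix~\cite{DJL}. For equations that vanish at given generic points, the degree needed is the subject of a conjecture of Gesmundo, Kayser and Telen~\cite{GKT}. Our contribution is Theorem~\ref{thm:gap}: degree $O(1/\delta)$ isolates $(1-\delta)d$ planted solutions, and does so with polynomial conditioning. Leave-one-out distances and polynomial anti-concentration, which we use in the proof, are standard tools of smoothed analysis~\cite{BCMV,BCPV}.

\section{How many atoms can be learned?}\label{sec:limit}

When $N\geq d$, the lifts of a smoothed dictionary span $\mc{S}$ almost surely. The span then carries no information. The next theorem shows that the full distribution of the data does not determine the atoms either.

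\begin{theorem}\label{thm:limit}
Let $\Ph$ and $\Ps$ be dictionaries of $N$ atoms with $\Ph\Ph^\T=\Ps\Ps^\T$, and suppose that the lifts of each span $\mc{S}$.
\begin{enumerate}
\item For every $\Ph^D$, there are two noiseless admissible laws under which the pairs $(\Ph,\Ph^D)$ and $(\Ps,\Ph^D)$ generate the same distribution of $(\mb{y}^I,\mb{y}^D)$.
\item The same holds for the pairs $(\Ph,\Ph)$ and $(\Ps,\Ps)$, with laws of product form whose magnitudes are i.i.d.\ Gaussian.
\end{enumerate}
\end{theorem}
\begin{proof}
The maps $\mb{A}_{\Ph}$ and $\mb{A}_{\Ps}$ are both onto, so $\mb{A}_{\Ps}\mb{R}=\mb{A}_{\Ph}$ for some invertible $\mb{R}$. Let $\mb{z}$ be uniform on a cube centered at the origin, small enough that all entries of $\mb{z}$ and $\mb{R}\mb{z}$ lie in $[-1/2,1/2]$. Define $\mb{x},\mb{x}'\in(0,1)^N$ by
\[
\mb{x}\circ\mb{x}=(\mb{1}+\mb{z})/2,\qquad \mb{x}'\circ\mb{x}'=(\mb{1}+\mb{R}\mb{z})/2 .
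\]
Let $\mb{g},\mb{g}'$ be standard Gaussian vectors, independent of each other and of $\mb{z}$. Given $\mb{z}$, both $\Ph(\mb{g}\circ\mb{x})$ and $\Ps(\mb{g}\circ\mb{x}')$ are centered Gaussian with covariance $(\Ph\Ph^\T+\mb{A}_{\Ph}\mb{z})/2$.

For the first claim, compare the coefficients $(\mb{g}\circ\mb{x},\mb{g}'\circ\mb{x})$ with $(\mb{g}\circ\mb{x}',\mb{g}'\circ\mb{x})$. The latter have the form~\eqref{eq:coef} with $m_i^I=g_ix_i'/x_i$. For the second claim, compare with $(\mb{g}\circ\mb{x}',\mb{g}'\circ\mb{x}')$ instead. In each comparison the data have the same law given $\mb{z}$. The three coupling matrices are positive multiples of $\mb{I}$, $\mb{R}$ and $\mb{R}\mb{R}^\T$, so the laws are admissible for some $\lambda$ and $U$.
\end{proof}

With $\boldsymbol{\Sigma}=\Ph\Ph^\T$, one may take $\Ps=\boldsymbol{\Sigma}^{1/2}\mb{O}\boldsymbol{\Sigma}^{-1/2}\Ph$ for any orthogonal $\mb{O}$. Let $\Ph$ be smoothed with all $\bar{\ph}_i=\mb{0}$, let $n\geq2$, and let $\mb{O}$ be uniformly random. Then $\Ps$ has the same law as $\Ph$, and almost surely they have no atom direction in common. Thus no algorithm has the guarantee of Theorem~\ref{thm:learn} for $N\geq d$, whatever its running time and sample size.

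\section{Conclusion}

We have shown that two coupled modalities make dictionary learning possible in polynomial time under arbitrary nondegenerate dependence between the atoms, and that the threshold is $(1+o(1))\,n^2/2$ atoms. This threshold concerns the whole class of admissible laws, and particular laws can allow more atoms. The exponent in our bounds grows quickly as $\delta$ decreases, so the algorithm is not practical near the threshold. We have also assumed that the signs are independent across the modalities. Section~\ref{sec:one} shows that identical signs can destroy identifiability, and the case of partially correlated signs remains open.

\appendices

\section{Proof of Theorem~\ref{thm:gap}}\label{app:gap}

In this appendix, $\poly$ denotes a positive quantity at most $(n/(\rho\beta))^{c}$, where $c$ depends only on $\delta$ and may change from line to line.

We use the inequality of Carbery and Wright~\cite{CW}. There is an absolute constant $c_0\geq1$ such that every nonzero polynomial $f$ of degree at most $q$ in a standard Gaussian vector satisfies
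\begin{equation}\label{eq:CW}
\Pr\big(|f|\leq t(\E f^2)^{1/2}\big)\leq c_0\,q\,t^{1/q},\qquad t>0.
\end{equation}
Let $\ph$ be a smoothed atom, and let $\mb{Q}\in\mc{S}$ and $\mb{u}\in\R^n$ be fixed and of norm one. The variance of $\ph^\T\mb{Q}\ph$ is at least $2\rho^4/n^2$, and $\ip{\mb{u}}{\ph}$ is Gaussian with variance $\rho^2/n$. Hence
\begin{equation}\label{eq:small}
\Pr\big(|\ph^\T\mb{Q}\ph|\leq t\rho^2/n\big)\leq2c_0\sqrt t,\qquad
\Pr\big(|\ip{\mb{u}}{\ph}|\leq t\rho/\sqrt n\big)\leq t .
\end{equation}

We need three lemmas. The first provides dual vectors.

\begin{lemma}\label{lem:dual}
With probability at least $1-\beta/2$, all atoms have norm at most $\poly$, and:
\begin{enumerate}
\item for all $i\neq j$ there is $\mb{Q}_{ij}\in\mc{S}$ of norm at most $\poly$ with $\mb{Q}_{ij}\ph_i=\mb{0}$, $\ip{\mb{Q}_{ij}}{\mb{L}_j}=1$ and $\ip{\mb{Q}_{ij}}{\mb{L}_l}=0$ for all $l\neq j$;
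\item for every set $\mc{I}$ of at most $r$ indices and every $i\in\mc{I}$, there is $\mb{u}$ of norm at most $\poly$ with $\ip{\mb{u}}{\ph_i}=1$ and $\ip{\mb{u}}{\ph_k}=0$ for all $k\in\mc{I}\setminus\{i\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The bound on the atoms follows from Markov's inequality. For the first item, condition on all atoms except $\ph_j$. The requirements $\mb{Q}\ph_i=\mb{0}$ and $\ip{\mb{Q}}{\mb{L}_l}=0$ for $l\neq i,j$ are $n+N-2$ linear equations. By~\eqref{eq:range} we have $\delta d\geq n$, so there are fewer than $d$ of them. Choose a solution of norm one and divide it by $\ph_j^\T\mb{Q}\ph_j$. For the second item, choose a unit vector orthogonal to the atoms in $\mc{I}\setminus\{i\}$ and divide it by its inner product with $\ph_i$. There are at most $N^2+r^2N^r$ divisors. By~\eqref{eq:small} and a union bound, all of them are at least $1/\poly$ in absolute value with the required probability.
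\end{proof}

The second lemma turns an event of small probability into one of high probability.

\begin{lemma}\label{lem:boost}
Let $\mb{w}_0,\ldots,\mb{w}_p$ be vectors whose entries are polynomials of degree at most $\Delta\geq1$ in a standard Gaussian vector. Let $h=\dist(\mb{w}_0,\spn\{\mb{w}_1,\ldots,\mb{w}_p\})$ and $q=2\Delta(p+1)$. If $\tau,s>0$ and $\Pr(h\geq\tau)>4s$, then
\[
\Pr\Big(h\geq\tau s\big(s/(c_0q)\big)^{q}\Big)\geq1-4s .
\]
\end{lemma}
\begin{proof}
Choose a largest subfamily of $\mb{w}_1,\ldots,\mb{w}_p$ whose Gram determinant $f_0$ is not identically zero, with $f_0=1$ for the empty family. Let $f_1$ be the Gram determinant after $\mb{w}_0$ is added. Wherever $f_0\neq0$, the subfamily spans the same space as $\mb{w}_1,\ldots,\mb{w}_p$, and $h^2=f_1/f_0$. Both determinants are nonnegative polynomials of degree at most $q$, and $f_1$ is nonzero by the hypothesis. By~\eqref{eq:CW} and Markov's inequality, the event
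\[
\big(s/(c_0q)\big)^q\leq\frac{f_i}{(\E f_i^2)^{1/2}}\leq\frac1s\qquad(i=0,1)
\]
has probability at least $1-4s$. It therefore contains a point where $h\geq\tau$. Between any two points of this event, each $f_i$ changes by a factor of at most $s^{-1}(c_0q/s)^q$. The same is then true of $h=\sqrt{f_1/f_0}$.
\end{proof}

The third lemma isolates a product of $r$ distinct lifts.

\begin{lemma}\label{lem:top}
With probability at least $1-\beta/2$, for every set $\mc{I}$ of $r$ indices there are a number $h\geq1/\poly$ and a tensor $\mb{F}\in\mc{S}^{\otimes r}$, with $\|\mb{F}\|\leq1$ and $\mb{F}\perp\mc{T}$, such that
\[
\ip{\mb{F}}{\mb{L}_{j_1}\otimes\cdots\otimes\mb{L}_{j_r}}=
\begin{cases}h&\text{if }\{j_1,\ldots,j_r\}=\mc{I},\\0&\text{otherwise.}\end{cases}
\]
\end{lemma}
\begin{proof}
It suffices to treat $\mc{I}=\{1,\ldots,r\}$ with failure probability $\beta/(2d^r)$. Condition on the atoms outside $\mc{I}$. Let $\mc{U}\subset\mc{S}$ be the orthogonal complement of their lifts, so that $\dim\mc{U}\geq\delta d$.

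\emph{Step 1: there are many relations.} Let $\mc{F}$ consist of the tensors in $\mc{U}^{\otimes r}$ that are invariant under permutations of the $r$ factors and orthogonal to $\mc{T}$. The invariant tensors have dimension at least $(\delta d)^r/r!$. Since $n\geq5r$, we have $(n+2r)^2\leq4d$. Together with $(2r)!\geq r!\,r^r$ and $r\geq8/\delta$, this gives
\[
\dim\mc{T}=\binom{n+2r-1}{2r}\leq\frac{(4d)^r}{(2r)!}\leq\frac{(\delta d/2)^r}{r!}.
\]
By~\eqref{eq:range},
\begin{equation}\label{eq:count}
\dim\mc{F}\geq\frac{(\delta d)^r}{2\,r!}>r^rd^{r-1}.
\end{equation}

For vectors $\mb{v}_1,\ldots,\mb{v}_r$ and a map $\sigma:\mc{I}\to\mc{I}$, put
\[
\mb{W}_\sigma=\mb{v}_{\sigma(1)}\mb{v}_{\sigma(1)}^\T\otimes\cdots\otimes\mb{v}_{\sigma(r)}\mb{v}_{\sigma(r)}^\T .
\]
Call $\sigma$ degenerate if it is not a bijection, and define
\begin{equation}\label{eq:h}
h(\mb{v}_1,\ldots,\mb{v}_r)=\max\big\{\ip{\mb{F}}{\mb{W}_{\mathrm{id}}}:\ \mb{F}\in\mc{F},\ \|\mb{F}\|\leq1,\ \mb{F}\perp\mb{W}_\sigma\text{ for all degenerate }\sigma\big\}.
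\end{equation}
A maximizer at $(\ph_1,\ldots,\ph_r)$ has the inner products stated in the lemma. Indeed, it vanishes on products with an index outside $\mc{I}$ because it lies in $\mc{U}^{\otimes r}$. It vanishes on the other products with a repeated index by~\eqref{eq:h}. It takes the same value on all orderings of $\mc{I}$ by invariance. It remains to bound $h(\ph_1,\ldots,\ph_r)$ from below.

\emph{Step 2: $h$ is large with inverse polynomial probability.} For each $i\in\mc{I}$, draw $d$ independent copies of the random atom $\ph_i$. Choosing one copy for each $i$ gives a grid of $d^r$ tuples, each distributed as $(\ph_1,\ldots,\ph_r)$. Let $\mb{B}_i:\R^d\to\mc{S}$ have the lifts of the copies of $\ph_i$ as its columns. Apply~\eqref{eq:small} to each column, with $\mb{Q}$ a unit normal to the other $d-1$ columns. With probability at least $1/2$, in every $\mb{B}_i$ each column is at distance at least $1/\poly$ from the span of the others. These distances are the reciprocals of the row norms of $\mb{B}_i^{-1}$. On this event, every $\mb{B}_i$ thus has least singular value at least some deterministic $\alpha\geq1/\poly$.

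A degenerate $\sigma$ omits an index, so $\mb{W}_\sigma$ takes at most $d^{r-1}$ values on the grid. There are fewer than $r^r$ such maps. By~\eqref{eq:count}, some $\mb{F}\in\mc{F}$ of norm one is orthogonal to all these values at once. The inner products of $\mb{F}$ with the $d^r$ values of $\mb{W}_{\mathrm{id}}$ are the entries of $(\mb{B}_1\otimes\cdots\otimes\mb{B}_r)^\T\mb{F}$, a vector of norm at least $\alpha^r$. One of them has absolute value at least $\tau=\alpha^rd^{-r/2}$, and $h\geq\tau$ at that tuple. A union bound over the grid gives
\[
\Pr\big(h(\ph_1,\ldots,\ph_r)\geq\tau\big)\geq\frac1{2d^r}.
\]

\emph{Step 3: amplification.} Project all the $\mb{W}_\sigma$ onto $\mc{F}$. Then $h$ is the distance from the projection of $\mb{W}_{\mathrm{id}}$ to the span of the projections of the degenerate $\mb{W}_\sigma$. The space $\mc{F}$ does not depend on $\ph_1,\ldots,\ph_r$, so these projections are polynomials of degree at most $2r$ in the Gaussian perturbations of those atoms. Apply Lemma~\ref{lem:boost} with $p<r^r$ and $s=\beta/(8d^r)$. Since $q$ depends only on $\delta$, we obtain $h\geq1/\poly$ with probability at least $1-\beta/(2d^r)$.
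\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Assume the conclusions of Lemmas~\ref{lem:dual} and~\ref{lem:top}. For each $j$, let $\mb{Q}_j=\mb{Q}_{ij}$ for some $i\neq j$. These matrices are the rows of a left inverse of $\mb{A}$. Together with the bound on the atoms, this proves the claim about the singular values.

Let $\mb{T}\in\mc{T}$ and $e=\|\mb{M}\mb{T}\|$. Write
\begin{equation}\label{eq:expand}
\mb{T}=\sum_{j_1,\ldots,j_r}t(j_1,\ldots,j_r)\,\mb{L}_{j_1}\otimes\cdots\otimes\mb{L}_{j_r}+\mb{M}\mb{T}.
\end{equation}
The function $t$ is symmetric, because $\mb{P}^{\otimes r}\mb{T}$ is invariant under permutations of the factors and the lifts are linearly independent. Let $\mu_s$ be the largest value of $|t|$ on tuples with at least $s$ distinct entries, or zero if there are none. Pairing~\eqref{eq:expand} with the tensors of Lemma~\ref{lem:top}, which are orthogonal to $\mb{T}$, gives
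\begin{equation}\label{eq:mur}
\mu_r\leq\poly\cdot e .
\end{equation}

Now take a tuple whose entries form a set $\mc{I}$ of size $s$, where $2\leq s<r$. Some index $i$ occurs at least twice. Choose $j\in\mc{I}\setminus\{i\}$ and reorder the tuple as $(i,j,j_3,\ldots,j_r)$. Every element of $\mc{I}\setminus\{j\}$ then occurs among $j_3,\ldots,j_r$. Take $\mb{Q}=\mb{Q}_{ij}$ and the vector $\mb{u}$ for $(\mc{I},i)$ from Lemma~\ref{lem:dual}. Define $\mb{G}\in\mc{S}\otimes\mc{S}$ by
\[
\ip{\mb{G}}{\mb{X}\otimes\mb{Y}}=(\mb{u}^\T\mb{X}\mb{u})\ip{\mb{Q}}{\mb{Y}}-\mb{u}^\T\mb{X}\mb{Q}\mb{Y}\mb{u}.
\]
This expression vanishes when $\mb{X}=\mb{Y}=\mb{v}\mb{v}^\T$. Hence $\mb{G}\otimes\mb{Q}_{j_3}\otimes\cdots\otimes\mb{Q}_{j_r}$ is orthogonal to $\mc{T}$, and its norm is at most $\poly$. Pairing it with~\eqref{eq:expand} gives
\begin{equation}\label{eq:trade}
\Big|\sum_{k,l}G_{kl}\,t(k,l,j_3,\ldots,j_r)\Big|\leq\poly\cdot e,
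\end{equation}
where
\[
G_{kl}=\ip{\mb{u}}{\ph_k}^2\,\ph_l^\T\mb{Q}\ph_l-\ip{\mb{u}}{\ph_k}\ip{\mb{u}}{\ph_l}\,\ph_k^\T\mb{Q}\ph_l .
\]
The choice of $\mb{u}$ and $\mb{Q}$ implies the following.
\begin{itemize}
\item If $k=i$, then $G_{kl}=1$ for $l=j$ and $G_{kl}=0$ otherwise.
\item If $k\in\mc{I}\setminus\{i\}$, then $G_{kl}=0$ for all $l$.
\item If $k\notin\mc{I}$, then $G_{kl}=0$ for $l=k$ and for $l\in\mc{I}\setminus\{j\}$.
\end{itemize}
Apart from $t(i,j,j_3,\ldots,j_r)$, only two kinds of terms remain in~\eqref{eq:trade}. In the first, $k\notin\mc{I}$ and $l=j$. In the second, $k$ and $l$ are distinct and both outside $\mc{I}$. Either way, the tuple $(k,l,j_3,\ldots,j_r)$ has at least $s+1$ distinct entries. Since $|G_{kl}|\leq\poly$,
\[
\mu_s\leq\poly\cdot(\mu_{s+1}+e).
\]
Starting from~\eqref{eq:mur} and applying this $r-2$ times gives $\mu_2\leq\poly\cdot e$. The terms of~\eqref{eq:expand} with $j_1=\cdots=j_r$ lie in $\mc{N}$. The remaining terms have total norm at most $\poly\cdot e$, which proves~\eqref{eq:gap}.
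\end{proof}

\section{Proof of Theorem~\ref{thm:rbe}}\label{app:rbe}

We use two standard facts. First, let $\mb{X}$ have rank $q$ and least nonzero singular value $\sigma$. Let $\Pj$ and $\hat{\Pj}$ project onto the $q$ leading left singular vectors of $\mb{X}$ and of another matrix $\hat{\mb{X}}$. Then
\begin{equation}\label{eq:wedin}
\|\hat{\Pj}-\Pj\|_\op\leq2\|\hat{\mb{X}}-\mb{X}\|_\op/\sigma,
\end{equation}
because $\|(\mb{I}-\hat{\Pj})\mb{X}\|_\op\leq2\|\hat{\mb{X}}-\mb{X}\|_\op$ and the projectors have equal rank. The same holds on the right.

The second fact is the stability of Jennrich's algorithm~\cite{BCMV,GVX}. Let $B\geq2$ and $\zeta\in(0,1)$. Suppose that the three factor matrices of $\sum_{i\leq N}\mb{u}_i\otimes\mb{v}_i\otimes\mb{w}_i$ have at most $B$ rows, and that all $N$ singular values of each lie in $[1/B,B]$. Given the tensor with error at most $(\zeta/B)^{c_1}$, where $c_1$ is an absolute constant, the algorithm runs in time polynomial in $B/\zeta$. With probability at least $0.9$ it returns every rank-one term with error at most $\zeta$.

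\begin{proof}[Proof of Theorem~\ref{thm:rbe}]
We keep the meaning of $\poly$ from Appendix~\ref{app:gap}. By Theorem~\ref{thm:gap}, the kernel of $\mb{M}$ is the $N$-dimensional space $\mc{N}$, and the nonzero singular values of $\mb{M}$ are at least $1/\kappa$. Also $\|\hat{\mb{M}}-\mb{M}\|_\op\leq r\|\hat{\mb{P}}-\mb{P}\|_\op$. Let $\Pj$ and $\hat{\Pj}$ project onto $\mc{N}$ and $\hat{\mc{N}}$. Applying~\eqref{eq:wedin} to their complements gives
\[
\|\hat{\Pj}-\Pj\|_\op\leq2r\kappa\|\hat{\mb{P}}-\mb{P}\|_\op .
\]

Let $\mb{Z}$ be the Gaussian tensor of the second step, and write $\Pj\mb{Z}=\sum_i\omega_i\mb{L}_i^{\otimes r}$. Let $\mb{Q}_i$ be the rows of $\mb{A}^+$. Then $\omega_i=\ip{\Pj\mb{Q}_i^{\otimes r}}{\mb{Z}}$ is a centered Gaussian. Its standard deviation lies in $[\kappa^{-r},\kappa^r]$, because $\ip{\Pj\mb{Q}_i^{\otimes r}}{\mb{L}_i^{\otimes r}}=1$ and $\|\mb{Q}_i\|,\|\mb{L}_i\|\leq\kappa$. With probability at least $0.98$, we thus have $\|\mb{Z}\|\leq\poly$ and $1/\poly\leq|\omega_i|\leq\poly$ for all $i$.

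The three factor matrices of $\Pj\mb{Z}$ have columns $\mb{L}_i$, $\mb{L}_i$ and $\omega_i\mb{L}_i^{\otimes(r-2)}$. They have left inverses with rows $\mb{Q}_i$, $\mb{Q}_i$ and $\omega_i^{-1}\mb{Q}_i^{\otimes(r-2)}$, so we can take $B=\poly$. The input to Jennrich's algorithm has error at most $\poly\cdot\|\hat{\mb{P}}-\mb{P}\|_\op$. For $c'$ large enough, it therefore returns each $\omega_i\ph_i^{\otimes2r}$ with error at most $\xi/4$ times the norm of that term. The unfolding of this term has rank one, with left singular vector $\ph_i/\|\ph_i\|$. Inequality~\eqref{eq:wedin} completes the proof. The failure probability is at most $0.12<1/8$.
\end{proof}

\section{Proof of Theorem~\ref{thm:learn}}\label{app:learn}

\begin{proof}
Apply Theorem~\ref{thm:gap} to each dictionary with $\beta/2$ in place of $\beta$. The resulting event depends only on the dictionaries, and we assume that it holds. Now let $\poly$ denote a quantity at most $(nU/(\rho\lambda\beta\xi))^c$, with $c$ depending only on $\delta$.

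By Lemma~\ref{lem:K}, the matrix $\mb{K}$ has rank $N$, and its least nonzero singular value is at least $\lambda/\kappa^2$. Its column and row spaces are the spans of the intensity lifts and of the depth lifts. The estimate~\eqref{eq:Khat} is unbiased. The eighth moment bounds and the Cauchy--Schwarz inequality give $\E\|\hat{\mb{K}}-\mb{K}\|^2\leq\poly/J$. Hence $\|\hat{\mb{K}}-\mb{K}\|\leq\poly/\sqrt J$ with probability at least $11/12$. By~\eqref{eq:wedin} and Theorem~\ref{thm:rbe}, a polynomial value of $J$ makes both calls of RBE return the normalized atoms to any prescribed inverse polynomial accuracy. The total failure probability is at most $1/12+2/8=1/3$. This proves the first claim.

Suppose now that the law has product form, and label the estimated atoms by their true indices. With the exact normalized atoms and the exact $\mb{K}$, the third step would produce $\mb{D}^I\mb{H}\mb{D}^D$ by~\eqref{eq:product}. Here $\mb{D}^I=\diag(\|\ph_i^I\|^2\,\E(m_i^I)^2)$, and $\mb{D}^D$ is defined likewise. The diagonal entries of these matrices lie between $1/\poly$ and $\poly$, and $\mb{H}\succeq\theta\mb{I}$ with $\theta=\lambda/U^2$.

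Write $\hat{\mb{C}}=\mb{D}^I\hat{\mb{H}}\mb{D}^D$. The normalized lifts are polynomially conditioned, so inverse polynomial accuracy in the first two steps ensures $|\hat H_{ij}-H_{ij}|\leq\theta/3$ for all $i,j$. Since $\mb{H}-\theta\mb{I}$ is positive semidefinite, for $i\neq j$ we get
\begin{align*}
|\hat H_{ij}|&\leq\sqrt{(H_{ii}-\theta)(H_{jj}-\theta)}+\theta/3\\
&\leq\sqrt{(H_{ii}-2\theta/3)(H_{jj}-2\theta/3)}\;<\;\sqrt{\hat H_{ii}\hat H_{jj}} .
\end{align*}
Consequently $\prod_i|\hat H_{i\pi(i)}|<\prod_i\hat H_{ii}$ for every permutation $\pi$ other than the identity. Passing from $\hat{\mb{H}}$ to $\hat{\mb{C}}$ multiplies all these products by the same positive number. The true pairing is therefore the unique maximizer.
\end{proof}

\begin{thebibliography}{99}

\bibitem{TD} I.~To\v{s}i\'c and S.~Drewes, ``Learning joint intensity-depth sparse representations,'' arXiv:1201.0566, 2012.

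\bibitem{GVX} N.~Goyal, S.~Vempala, and Y.~Xiao, ``Fourier PCA and robust tensor decomposition,'' in \emph{Proc. STOC}, 2014.

\bibitem{SWW} D.~Spielman, H.~Wang, and J.~Wright, ``Exact recovery of sparsely-used dictionaries,'' in \emph{Proc. COLT}, 2012.

\bibitem{AGM} S.~Arora, R.~Ge, and A.~Moitra, ``New algorithms for learning incoherent and overcomplete dictionaries,'' in \emph{Proc. COLT}, 2014.

\bibitem{BKS} B.~Barak, J.~Kelner, and D.~Steurer, ``Dictionary learning and tensor decomposition via the sum-of-squares method,'' in \emph{Proc. STOC}, 2015.

\bibitem{AV} P.~Awasthi and A.~Vijayaraghavan, ``Towards learning sparsely used dictionaries with arbitrary supports,'' in \emph{Proc. FOCS}, 2018.

\bibitem{MSS} T.~Ma, J.~Shi, and D.~Steurer, ``Polynomial-time tensor decompositions with sum-of-squares,'' in \emph{Proc. FOCS}, 2016.

\bibitem{BCPV} A.~Bhaskara, A.~Chen, A.~Perreault, and A.~Vijayaraghavan, ``Smoothed analysis in unsupervised learning via decoupling,'' in \emph{Proc. FOCS}, 2019.

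\bibitem{JLV} N.~Johnston, B.~Lovitz, and A.~Vijayaraghavan, ``Computing linear sections of varieties: quantum entanglement, tensor decompositions and beyond,'' in \emph{Proc. FOCS}, 2023.

\bibitem{BCMV} A.~Bhaskara, M.~Charikar, A.~Moitra, and A.~Vijayaraghavan, ``Smoothed analysis of tensor decompositions,'' in \emph{Proc. STOC}, 2014.

\bibitem{FR} I.~Fedorov and B.~D. Rao, ``Multimodal sparse Bayesian dictionary learning,'' arXiv:1804.03740, 2018.

\bibitem{HH} A.~Hyv\"arinen and J.~Hurri, ``Blind separation of sources that have spatiotemporal variance dependencies,'' \emph{Signal Processing}, vol.~84, no.~2, 2004.

\bibitem{XPMH} D.~Xu, L.~Parkkonen, S.~Magliacane, and A.~Hyv\"arinen, ``Identifying dependent components from multi-domain linear mixtures,'' arXiv:2610.28330, 2026.

\bibitem{WS} K.~Wang and A.~Seigal, ``Identifiability of overcomplete independent component analysis,'' arXiv:2401.14709, 2024.

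\bibitem{DCC} L.~De~Lathauwer, J.~Castaing, and J.-F. Cardoso, ``Fourth-order cumulant-based blind identification of underdetermined mixtures,'' \emph{IEEE Trans. Signal Process.}, vol.~55, no.~6, 2007.

\bibitem{DTW} J.~Dastidar, T.~Weicht, and A.~S. Wein, ``Improving the threshold for finding rank-1 matrices in a subspace,'' arXiv preprint, 2025.

\bibitem{PPW} A.~Podosinnikova, A.~Perry, A.~Wein, F.~Bach, A.~d'Aspremont, and D.~Sontag, ``Overcomplete independent component analysis via SDP,'' in \emph{Proc. AISTATS}, 2019.

\bibitem{KS} A.~Kipnis and A.~Shamir, ``Cryptanalysis of the HFE public key cryptosystem by relinearization,'' in \emph{Proc. CRYPTO}, 1999.

\bibitem{DJL} H.~Derksen, N.~Johnston, and B.~Lovitz, ``X-arability of mixed quantum states,'' arXiv preprint, 2024.

\bibitem{GKT} F.~Gesmundo, L.~Kayser, and S.~Telen, ``Hilbert functions of chopped ideals,'' arXiv preprint, 2023.

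\bibitem{CW} A.~Carbery and J.~Wright, ``Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb{R}^n$,'' \emph{Math. Res. Lett.}, vol.~8, no.~3, 2001.

\end{thebibliography}

\end{document}
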